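# Joint Network Topology Inference via Learned Fusion: One Signal per Graph and No Prior Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint network topology inference shares information among related graphs. In the structured fusion framework, the relations are encoded in a Gram matrix supplied by the user, and the theory needs many signals from every graph. We prove that in high dimension neither requirement is necessary. We observe one smooth signal from each of $K$ unknown graphs on $p$ nodes, with no labels, time stamps or similarities. We first construct a single convex program that learns the Gram matrix together with the Laplacians. For spectrally comparable graphs, it satisfies an oracle inequality over all Gram matrices. In particular, it is consistent when the graphs span a $q$-dimensional space, $p\gg q$ and $K\gg q^2\ln p+\ln^3p$. We then remove all assumptions on the collection of graphs. A polynomial-time algorithm estimates every graph with per-node error $O(\rho^2+\varepsilon)$, where $\rho$ is the spectral distance to its $\alpha K$-th nearest neighbor. It needs only $K\ge\mathrm{poly}(1/\alpha,1/\varepsilon)\ln p$, and the signals of non-neighbors may be adversarial. The term $\rho^2$ and the factor $\ln p$ are both necessary. No result requires sparsity, separation, initialization or bounded condition numbers.

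**Index Terms:** Graph learning, heterogeneous graph signals, Gram matrix learning, oracle inequality, list decoding.

## I. Introduction

Signals recorded on a fixed set of nodes rarely come from a fixed network. Connectivity changes between patients, between documents and over time. Estimating each network separately wastes what the networks have in common, and pooling all signals erases their differences.

Yuan, Soh, Yang, Guo and Quek [1] proposed a general compromise. They fuse $K$ Laplacians through the penalty $\sum_{i\ne j}(\mathbf L_{ij}^\top\tilde J\mathbf L_{ij})^{1/2}$, where $\mathbf L_{ij}\in\mathbb R^K$ lists the $(i,j)$ entries of the graphs. The Gram matrix $\tilde J$ describes the topological pattern, such as a group structure or a temporal order.

However, the pattern is often what the analyst hopes to discover. The obvious remedy is to estimate the graphs separately and compare them, but this fails exactly when fusion is most needed. Moreover, the error bound of [1] requires at least of order $K^2s\ln p$ signals per graph, where $s\ge p-1$ measures the size of the union support. That paper leaves the case of unlabeled signals open.

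We study the extreme version of this problem: *every signal has its own graph, and nothing is known about how the graphs are related.* Unlabeled mixtures, graph dictionaries and time-varying graphs observed in unknown order are special cases. Our contributions are as follows.

First, we make the Gram matrix a variable of a jointly convex program. Its error is controlled by the fusion penalty of [1] under the best Gram matrix in hindsight (Theorem 1 and Corollary 1). The graphs must be comparable to one another, but each may be dense and arbitrarily ill-conditioned.

Second, we give a polynomial-time algorithm for completely arbitrary collections (Theorem 2). Any graph that resembles an $\alpha$ fraction of the others is estimated accurately from $O(\ln p)$ signals in total, whatever the remaining signals are. The dependence on $1/\alpha$ is polynomial. For general Gaussians, the polynomial-time algorithm of [9] for this level of contamination uses on the order of $p^2$ samples.

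Third, we show that the bias term and the dependence on $p$ in Theorem 2 cannot be improved, even by an estimator that is told the pattern (Theorem 3).

Section II reviews related work, and Section III formulates the problem. Section IV presents the estimators, Section V states the guarantees, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

For $n$ signals from one graph, Pavez [2] proved that the Laplacian maximum likelihood estimator has per-node symmetrized Stein loss $O(\sqrt{\ln p/n})$, without sparsity. Soloff, Guntuboyina and Jordan [3] had proved a similar result for M-matrices. We retain the logarithmic dependence on $p$ when no two signals share a graph.

Several methods try to infer the pattern. Saegusa and Shojaie [4] obtain fusion weights by hierarchical clustering. Maretic and Frossard [5] fit Laplacian mixtures by expectation maximization, and Cappelletti and Frossard [6] fit graph dictionaries. The last two formulations are nonconvex, and we know of no finite-sample guarantee for them. Hao et al. [7] analyze sparse Gaussian graphical mixtures from a good initial point.

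Global guarantees exist for general Gaussians, but they need polynomially many samples in $p$. Anderson et al. [8] cluster separated centered mixtures with minimum weight $\alpha$ from $p^{O(1)}f(1/\alpha)$ samples, for a rapidly growing $f$. The closest result to Theorem 2 is that of Diakonikolas et al. [9]. They list-decode a covariance from $\tilde O(p^2/\alpha^6)$ samples, of which an $\alpha$ fraction are inliers. Their relative Frobenius error is dimension-free, which is stronger than our per-node error, but their guarantee does not cover $K\ll p$.

Several ingredients are borrowed. Learning a coupling matrix by convex optimization comes from multitask learning [10], [11]. The entrywise $\ell_1$ relaxation is due to d'Aspremont et al. [12], and Bach, Mairal and Ponce [13] used it for matrix factorization. Giving each sample its own parameter inside a common ellipsoid, and analyzing the inliers by an exchange argument, is the method of Charikar, Steinhardt and Valiant [14]. Our final selection step follows Barron and Cover [15].

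These tools do not directly handle graph signals, whose edge statistics have unknown scales and strong unknown correlations. We add a correlation-weighted penalty, a rescaling step based on a few guessed signals, and a deflation argument that removes correlations created by unrelated signals.

**Notations:** Let $p\ge3$ and $d=p-1$. The letters $e,f$ denote unordered node pairs. For $e=\{i,j\}$ with $i<j$, the vector $b_e$ satisfies $b_e^\top x=x_i-x_j$. The set $\mathbb P$ consists of the positive semidefinite $p\times p$ matrices with kernel $\mathrm{span}(\mathbf 1)$. We write $|\cdot|_+$ for the pseudo-determinant, with $-\ln|\Theta|_+=+\infty$ when $\operatorname{rank}\Theta<d$. The diagonal part of $M$ is $D_M$, and $[M]_+$ is its spectral positive part. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\|X\|_\omega=\sum_{e,f}\omega_{ef}|X_{ef}|$. The symbols $\odot$ and $\otimes$ denote Hadamard and Kronecker products. The letter $c$ denotes positive absolute constants that may change between occurrences.

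## III. Preliminaries and Problem Formulation

### A. Signal model

A weight vector $w\ge0$ defines the Laplacian $L(w)=\sum_ew_eb_eb_e^\top$. As in [1], with zero means, we observe independent smooth signals

$$x_k\sim\mathcal N(0,\Sigma_k),\qquad \Sigma_k=(L_k^*)^\dagger,\qquad k\in[K],\tag{1}$$

where the $L_k^*$ are Laplacians of connected graphs. A graph with several signals is simply repeated. The vector of differences $y_k=(b_e^\top x_k)_e$ has covariance $C_k=(b_e^\top\Sigma_kb_f)_{e,f}$. The diagonal of $C_k$ holds the effective resistances of graph $k$.

### B. Graph learning from one signal per graph

The goal is to estimate every $L_k^*$. For $\Theta,L\in\mathbb P$, let $\lambda_1,\dots,\lambda_d$ be the nonzero eigenvalues of $\Theta L^\dagger$, and put $\phi(\lambda)=\lambda-1-\ln\lambda$. We use three per-node losses:

$$\ell_{\rm S}(\Theta,L)=\frac1d\sum_i\phi(\lambda_i),\qquad \ell_{\rm H}(\Theta,L)=\frac1d\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2,$$

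$$\ell_{\rm E}(\Theta,L)=\frac1d\sum_{i=1}^p\max_{j\in[p]}\frac{(\Theta_{ij}-L_{ij})^2}{(\Theta_{ii}+L_{ii})(\Theta_{jj}+L_{jj})}.\tag{2}$$

The first is Stein's loss, the second is a bounded spectral loss, and the third measures individual edge weights. When $L$ is a Laplacian, Lemma 2 below gives $\ell_{\rm H}\le\ell_{\rm S}$ and $\ell_{\rm E}\le200\,\ell_{\rm S}$.

A small $\ell_{\rm E}$ identifies most of the topology. For $\kappa\in(0,1]$, call a node *$\kappa$-good* if its term in (2) is at most $(\kappa/20)^2$. At most $400d\,\ell_{\rm E}/\kappa^2$ nodes are not good. Good nodes $i,j$ satisfy

$$\tfrac{19}{21}\le\Theta_{ii}/L_{ii}\le\tfrac{21}{19},\qquad|\Theta_{ij}-L_{ij}|\le\tfrac{2\kappa}{19}\sqrt{L_{ii}L_{jj}}.\tag{3}$$

Among good nodes, thresholding $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ at $\kappa/2$ therefore gives no false edge. It also finds every edge with $|L_{ij}|\ge\kappa\sqrt{L_{ii}L_{jj}}$.

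## IV. Joint Network Topology Inference via Learned Fusion Regularization

### A. The proposed learned fusion penalty

Let $W$ be the matrix whose $k$-th row $w_k^\top$ holds the weights of graph $k$. Its column $W_e\in\mathbb R^K$ is the profile of the pair $e$ across the graphs. The fusion penalty of [1] depends on the diagonal of $W^\top\tilde JW$, and it is not jointly convex in $(W,\tilde J)$.

We penalize the whole matrix instead. With $\Gamma=\tilde J^{-1}$, the relation $X\succeq W^\top\tilde JW$ is a linear matrix inequality. Define

$$\tau=\sqrt{\frac{\ln p}K},\qquad\hat C=\frac1K\sum_ky_ky_k^\top,\qquad\hat\omega_{ef}=\hat C_{ef}^2+\tau\hat C_{ee}\hat C_{ff}.$$

The estimator is $\hat L_k=L(\hat w_k)$, where $\hat W$ solves the convex program

$$\begin{aligned}\underset{W\ge0,\ \Gamma,\ X}{\text{minimize}}\quad&\frac1K\sum_k\Big[x_k^\top L(w_k)x_k-\ln|L(w_k)|_+\Big]+\lambda\Big(\frac{\operatorname{tr}\Gamma}K+\|X\|_{\hat\omega}\Big)\\ \text{s.t.}\quad&\begin{pmatrix}\Gamma&W\\W^\top&X\end{pmatrix}\succeq0.\end{aligned}\tag{4}$$

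The weights $\hat\omega$ make it expensive to vary a single edge across graphs, or a group of edges whose differences are correlated, because noise produces such variation. Varying many uncorrelated edges together is cheap, because noise rarely does.

### B. The proposed algorithm for arbitrary collections

The pooled matrix $\hat C$ describes the noise only when the graphs are comparable. Otherwise two problems arise. The pooled resistances may be on the wrong scale for graph $k$. In addition, unrelated signals may be strongly correlated along the edges of graph $k$, which makes that graph expensive in (4).

We solve the first problem by guessing a few neighbors of graph $k$. We use few enough that the guess can be repeated until it succeeds, and they still fix the scales up to a polynomial factor. We solve the second problem by allowing a full matrix $A$ on node pairs in place of the diagonal matrix of edge weights. The correlated directions can then be projected out.

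Given $\alpha,\varepsilon\in(0,1)$ and $\beta\ge1$, set

$$T=\Big\lceil\frac{12\beta^2}{\alpha^2\varepsilon}\Big\rceil,\qquad N=T^{16},\qquad h=\Big\lceil\frac{3\ln p}{\ln(2/\alpha)}\Big\rceil,$$

$$\chi(\Theta)=\frac1d\operatorname{tr}\big[D_\Theta^{-1/2}\Theta D_\Theta^{-1/2}-32I\big]_+ .$$

The function $\chi$ vanishes on Laplacians, because $L\preceq2D_L$.

**Algorithm 1** (run for each $k\in[K]$). Start with the list $\mathcal C=\{I-\mathbf 1\mathbf 1^\top/p\}$. Repeat Steps 1 and 2 independently $p^4$ times, and then perform Step 3.

1. *Rescale.* Draw a uniformly random $h$-subset $Q\subset[K]\setminus\{k\}$, and put $r_e=\frac1h\sum_{j\in Q}y_{je}^2$. Skip the round if some $r_e=0$. Let $B$ have rows $b_e^\top/\sqrt{r_e}$. Let $v_j$ be $Bx_j$ with its entries clipped to $[-T,T]$, and put $G=\frac1K\sum_{j\ne k}v_jv_j^\top$.

2. *Fuse.* Define
$$\Theta(A)=d\,B^\top AB,\qquad f_j(A)=v_j^\top Av_j-\tfrac1d\ln|\Theta(A)|_+,$$
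$$\Psi(X)=\langle G\otimes G,X\rangle+N^{-2}\|X\|_1 .$$
Solve the following convex program to additive accuracy $T^{-2}$:
$$\begin{aligned}\underset{\{A_j\},\ X}{\text{minimize}}\quad&\frac1K\sum_{j\ne k}f_j(A_j)+T^8\Psi(X)\\ \text{s.t.}\quad&A_j\succeq0,\quad\|A_j\|_1\le N,\quad\operatorname{vec}(A_j)\operatorname{vec}(A_j)^\top\preceq X.\end{aligned}\tag{5}$$
Add all the matrices $\Theta(\hat A_j)$ to $\mathcal C$.

3. *Select.* Return a minimizer $\hat\Theta_k$ of $\frac1d\big(x_k^\top\Theta x_k-\ln|\Theta|_+\big)+\chi(\Theta)$ over $\Theta\in\mathcal C$.

**Computational complexity.** We count arithmetic operations on real numbers. In (4), rescale the weight of each pair by $\hat C_{ee}$. In both programs, replace the rescaled incidence matrix inside the log-determinant by an orthonormal basis of its column space. This changes the objective by a constant.

The resulting programs have polynomial size, polynomially bounded coefficients, and explicit strictly feasible points whose sublevel sets are polynomially bounded. Interior-point methods [16] therefore solve them to any inverse polynomial accuracy in time polynomial in $p$, $K$ and $\lambda$ or $T$. The exponent is absolute, and the cost does not depend on the conditioning of the graphs.

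## V. Theoretical Guarantees

Let $\bar\Sigma$ and $\bar C$ be the averages of the $\Sigma_k$ and the $C_k$. Put $\bar R_e=\bar C_{ee}$ and $\omega_{ef}=\bar C_{ef}^2+\tau\bar R_e\bar R_f$. Define the average risk

$$\mathcal R(W)=\frac1K\sum_k\ell_{\rm S}(L(w_k),L_k^*).$$

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose that $L_k^*\preceq\beta L_l^*$ for all $k,l$, that $K\ge\max\{\ln^3p,\ c_0\beta^4\ln p\}$, and that $\lambda\ge c_0\beta$. Then, with probability at least $1-1/p$, every feasible triple $(W,\Gamma,X)$ of (4) satisfies*

$$\mathcal R(\hat W)\le\mathcal R(W)+\frac{7\lambda}d\sqrt{\frac{\operatorname{tr}\Gamma}K\,\|X\|_\omega}.\tag{6}$$

The constant $\beta$ compares the graphs with one another and is not a condition number. For example, it is bounded for bounded reweightings of any connected graph, and for unrelated expanders with comparable degrees.

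**Corollary 1.** *On the event of Theorem 1, the following statements hold simultaneously.*

*(a) Every Gram matrix. Let $W\ge0$, and let $\tilde J\succ0$ be normalized by $\operatorname{tr}\tilde J^{-1}=K$. Put $u_e=(W_e^\top\tilde JW_e)^{1/2}$. Then*

$$\mathcal R(\hat W)\le\mathcal R(W)+\frac{7\lambda}d\Big[\Big(\frac{\ln p}K\Big)^{1/4}\sum_e\bar R_eu_e+\big\|\bar\Sigma^{1/2}L(u)\bar\Sigma^{1/2}\big\|_{\rm F}\Big].$$

*(b) Low rank. Suppose that $W$ has rank at most $q$ and each $L(w_k)$ lies in the convex hull of the true Laplacians. Then*

$$\mathcal R(\hat W)\le\mathcal R(W)+7\lambda\beta\Big[\Big(\frac{q^2\ln p}K\Big)^{1/4}+\sqrt{\frac qd}\Big].$$

*(c) Unknown time order. Suppose that $L_k^*\preceq\exp(|t_k-t_l|)L_l^*$ for all $k,l$, with unknown $t_k\in[0,1]$, and take $\lambda=3c_0$. Then $\mathcal R(\hat W)\le c(\tau+1/d)^{2/5}$.*

The proofs are in Appendix A.

The sum in (a) is the fusion penalty of [1], with each pair weighted by its mean resistance. The estimator does not know which $\tilde J$ makes it small. Part (b) covers mixtures of $q$ graphs without separation. It also covers continuous families spanned by $q$ unknown graphs, where there may be no clusters to find. The required $K$ is polynomial in $q$, although a net of such a family can have exponential size.

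**Remark 1.** The pattern itself is recovered. The function $\delta(L,L')=\big(\frac1d\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}\big)^{1/2}$ is a metric [17], and $\delta^2\le\ell_{\rm S}$. Hence the distances $\delta(\hat L_k,\hat L_l)$ estimate the true pairwise distances with mean squared error at most $4\mathcal R(\hat W)$.

Our main theorem places no condition on the collection as a whole.

**Theorem 2.** *Let $K\ge T^{73}\ln p$ and $p\ge T^{18}\ln K$. Fix $k$, and let $\mathcal I\subset[K]\setminus\{k\}$ be any fixed set such that $|\mathcal I|\ge\alpha K$ and $\beta^{-1}L_k^*\preceq L_j^*\preceq\beta L_k^*$ for all $j\in\mathcal I$. Put*

$$\Delta=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\big[\ell_{\rm S}(L_j^*,L_k^*)+\ell_{\rm S}(L_k^*,L_j^*)\big].$$

*Then Algorithm 1, which does not know $\mathcal I$, runs in time $(pK)^{O(1)}$ and satisfies*

$$\mathbb E\big[\ell_{\rm H}(\hat\Theta_k,L_k^*)+\ell_{\rm E}(\hat\Theta_k,L_k^*)\big]\le c(\beta\Delta+\varepsilon).\tag{7}$$

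*This remains true if the signals outside $\mathcal I\cup\{k\}$ are chosen by an adversary who knows all the graphs and sees $(x_j)_{j\in\mathcal I}$, but not $x_k$.*

The proof is in Appendix B.

To read Theorem 2 as an assumption-free statement, take any $K$ connected graphs, with $\alpha K\le K-1$. Let $\rho_k$ be the least $\rho$ such that $\exp(-\rho)L_k^*\preceq L_j^*\preceq\exp(\rho)L_k^*$ for at least $\alpha K$ indices $j\ne k$. Running the algorithm with $\beta=3$ gives, for every $k$,

$$\mathbb E[\ell_{\rm H}+\ell_{\rm E}]\le c(\rho_k^2+\varepsilon).\tag{8}$$

Indeed, $\Delta\le2\cosh\rho_k-2$ when $\rho_k\le1$, and otherwise (8) holds because the losses are bounded.

In an unlabeled Laplacian mixture, $\rho_k=0$ for every member of a class with at least $\alpha K+1$ signals. Each such signal receives an accurate estimate of its own graph, however many other classes there are and however close they lie. For centered signals and per-node losses, this answers the question left open in [1].

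**Theorem 3.** *The following lower bounds hold for every estimator, even one that knows $\mathcal I$.*

*(a) For all $K$, $p$ and $\rho\in(0,1]$, there is an instance with $\mathcal I=[K]\setminus\{k\}$, $\rho_k\le\rho$, $\beta=2$ and $\Delta\le\rho^2$ on which $\mathbb E\,\ell_{\rm E}\ge\rho^2/144$.*

*(b) If $p$ is even and sufficiently large and $|\mathcal I|\le\frac12\ln p$, there is an instance with $\Delta=0$ on which $\mathbb E\,\ell_{\rm E}\ge c$.*

The proof is in Appendix C.

## VI. Conclusion

The relations among graphs can be learned in polynomial time from one signal per graph. For comparable graphs, one convex program adapts to every Gram matrix. For arbitrary graphs, each graph can be estimated up to its distance from its neighbors, using logarithmically many signals.

Three limitations remain. We do not know whether the exponent $1/4$ in Corollary 1 can be raised in polynomial time to the exponent $1/2$ available for a single graph [2]. The exponents in Theorem 2 are not optimized, and Algorithm 1 is not practical as stated. Finally, its output lies in $\mathbb P$ and is close to the true Laplacian in the losses $\ell_{\rm H}$ and $\ell_{\rm E}$, but it need not itself be a Laplacian.

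## Appendix A: Proof of Theorem 1 and Corollary 1

Define the noise vectors $\xi_k$ by $\xi_{ke}=y_{ke}^2-(C_k)_{ee}$. All lemmas are proved in Appendix D.

**Lemma 1.** *Under the hypotheses of Theorem 1, with probability at least $1-1/p$, we have $\hat\omega\le3\omega$ entrywise and*

$$\frac1K\sum_k\xi_k^\top X\xi_k\le4\lambda^2\|X\|_{\hat\omega}\qquad\text{for all }X\succeq0.$$

Work on this event. Every feasible triple satisfies $(w_k^\top\xi_k)^2\le\Gamma_{kk}\,\xi_k^\top X\xi_k$. By the Cauchy–Schwarz inequality,

$$\Big|\frac1K\sum_kw_k^\top\xi_k\Big|\le2\lambda\sqrt{\frac{\operatorname{tr}\Gamma}K\|X\|_{\hat\omega}}\le\lambda\Big(\frac{\operatorname{tr}\Gamma}K+\|X\|_{\hat\omega}\Big).\tag{9}$$

Up to an additive constant, the objective of (4) is $d\,\mathcal R(W)+\frac1K\sum_kw_k^\top\xi_k$ plus the penalty. Apply (9) to the minimizer and to the feasible triple $(W,t\Gamma,X/t)$, where $t>0$. This gives

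$$d\,\mathcal R(\hat W)\le d\,\mathcal R(W)+2\lambda\Big(\frac{t\operatorname{tr}\Gamma}K+\frac{3\|X\|_\omega}t\Big).$$

Optimizing over $t$ proves (6), since $4\sqrt3<7$.

For the corollary, note that every $u\ge0$ satisfies

$$\|uu^\top\|_\omega=\big\|\bar\Sigma^{1/2}L(u)\bar\Sigma^{1/2}\big\|_{\rm F}^2+\tau\Big(\sum_e\bar R_eu_e\Big)^2,\tag{10}$$

and that $\sum_e\bar R_eu_e=\operatorname{tr}(L(u)\bar\Sigma)$.

(a) Take $\Gamma=\tilde J^{-1}$ and $X=W^\top\tilde JW$. Then $|X_{ef}|\le u_eu_f$, so (6) and (10) give the claim.

(b) Let $\Pi$ be the projection onto the column space of $W$. Take $\Gamma=K\Pi$ and $X=\frac1K\sum_kw_kw_k^\top$. The block matrix in (4) equals $Z^\top Z$ for $Z=(\sqrt K\,\Pi,\ W/\sqrt K)$, so the triple is feasible. Also $\operatorname{tr}\Gamma\le Kq$. Since $\bar\Sigma\preceq\beta\Sigma_l$ for all $l$, we have $\bar\Sigma^{1/2}L(w_k)\bar\Sigma^{1/2}\preceq\beta I$. Hence (10) gives $\|X\|_\omega\le\beta^2(d+\tau d^2)$, and (6) applies.

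(c) Here we may take $\beta\le3$. Divide $[0,1]$ into $q$ equal intervals, and replace all graphs in an interval by one of them. The resulting $W$ has rank at most $q$. Moreover $\mathcal R(W)\le q^{-2}$, because $\phi(\exp s)\le s^2$ for $|s|\le1$. Apply (b) with $q=\lceil(\tau+1/d)^{-1/5}\rceil$. ∎

## Appendix B: Proof of Theorem 2

We first state three lemmas.

**Lemma 2.** *Let $\Theta\in\mathbb P$, and let $L\in\mathbb P$ be a Laplacian. The losses of $(\Theta,L)$ satisfy*

*(i) $\ell_{\rm H}\le\min\{1,\ell_{\rm S}\}$;*

*(ii) $\chi(\Theta)\le168\,\ell_{\rm S}$;*

*(iii) $\ell_{\rm E}\le\min\{2,\ 32\,\ell_{\rm H}+\chi(\Theta)\}$.*

**Lemma 3.** *If $\Theta,L,L'\in\mathbb P$ and $L'\preceq\beta L$ with $\beta\ge1$, then*
$$\ell_{\rm S}(\Theta,L)\le2\beta\,\ell_{\rm S}(\Theta,L')+3\,\ell_{\rm S}(L',L).$$

**Lemma 4.** *For a fixed finite list $\mathcal C\subset\mathbb P$, Step 3 of Algorithm 1 satisfies*
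$$\mathbb E\big[\ell_{\rm H}(\hat\Theta_k,L_k^*)+\chi(\hat\Theta_k)\big]\le\min_{\Theta\in\mathcal C}\big[\ell_{\rm S}(\Theta,L_k^*)+\chi(\Theta)\big]+\frac{4\ln|\mathcal C|}d.$$

Write $L=L_k^*=L(w)$ and $R_e=b_e^\top\Sigma_kb_e$, so that $\sum_ew_eR_e=d$. We show that the list contains a matrix close to $L$.

**Step 1: Scales.** Since $|\mathcal I|\ge2h$, a random $Q$ lies in $\mathcal I$ with probability at least $(\alpha/2)^h\ge\alpha/(2p^3)$. Some round therefore has $Q\subset\mathcal I$, except with probability $\exp(-\alpha p/2)\le\varepsilon$. Consider the first such round. Its set $Q$ is independent of the signals.

For each $e$, we have $r_e\ge R_eZ_e/(\beta h)$, where $Z_e$ is chi-squared with $h$ degrees of freedom. The Chernoff bound gives $\Pr(Z_e\le\eta h)\le(3\eta)^{h/2}$ for $\eta<1$. With $\eta=\alpha^2/12$, this equals $(\alpha/2)^h\le p^{-3}$. Also $\mathbb E\sum_ew_er_e\le\beta d$. Define

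$$V_j=B\Sigma_jB^\top,\qquad A_0=\operatorname{diag}(w_er_e/d),$$

so that $\Theta(A_0)=L$. By a union bound and Markov's inequality, with probability at least $1-1/p-\varepsilon$,

$$\|V_j\|_{\max}\le T\quad(j\in\mathcal I\cup\{k\}),\qquad\operatorname{tr}A_0\le T.\tag{11}$$

Condition on $Q$ and its signals, and assume (11). Let $\mathcal J=\mathcal I\setminus Q$ and $m=|\mathcal J|$. Then $m\ge|\mathcal I|/2\ge K/T\ge T^{72}\ln p$. The vectors $Bx_j$, $j\in\mathcal J$, are independent with laws $\mathcal N(0,V_j)$. Below, $\operatorname{avg}$ denotes the average over $j\in\mathcal J$.

**Step 2: Noise.** Put

$$\zeta_j=\operatorname{vec}(v_jv_j^\top-V_j),\qquad\bar V=\operatorname{avg}V_j,\qquad G'=\operatorname{avg}v_jv_j^\top.$$

Let $H_j$ be the value that $\mathbb E\zeta_j\zeta_j^\top$ would have without clipping. A coordinate is clipped with probability at most $2\exp(-T/2)$. By the Cauchy–Schwarz inequality, clipping changes each entry of $\mathbb E\zeta_j$ and $\mathbb E\zeta_j\zeta_j^\top$ by at most $cT^4\exp(-T/4)\le cN^{-2}$.

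The entries of $\zeta_j$ and $\zeta_j\zeta_j^\top$ are bounded by $4T^4$, and there are at most $2p^8$ of them. Moreover $T^4\sqrt{\ln p/m}\le N^{-2}$. Hoeffding's inequality and a union bound give, with probability at least $1-1/p$,

$$\|G'-\bar V\|_{\max}\le cN^{-2},\qquad\|\operatorname{avg}(\zeta_j\zeta_j^\top-H_j)\|_{\max}\le cN^{-2}.\tag{12}$$

Assume (12). The rest of Steps 2 to 4 is deterministic and holds whatever the other signals are.

Wick's formula gives $H_j\preceq2V_j\otimes V_j$. Since $V_j\preceq\beta^2\bar V$, it follows that $\operatorname{avg}H_j\preceq2\beta^2\,\bar V\otimes\bar V$. By (11) and (12), $\|\bar V\otimes\bar V-G'\otimes G'\|_{\max}\le cT^2N^{-2}$. Finally, $0\preceq G'\preceq(2/\alpha)G$. Hence every $X\succeq0$ satisfies

$$\operatorname{avg}\zeta_j^\top X\zeta_j\le\frac{8\beta^2}{\alpha^2}\langle G\otimes G,X\rangle+c\beta^2T^2N^{-2}\|X\|_1\le cT^3\Psi(X).\tag{13}$$

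**Step 3: Deflation.** The matrix $A_0$ may have a large penalty, because $G$ contains the unrelated signals. We construct a substitute with a small penalty.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $A_0^{1/2}GA_0^{1/2}$. Since $G_{ee}\le T^2$, their sum is at most $T^3$. Let $P$ project onto the leading $N$ eigenvectors, and define

$$A_1=A_0^{1/2}\big(I-(1-N^{-1})P\big)A_0^{1/2},\qquad X_1=\operatorname{vec}(A_1)\operatorname{vec}(A_1)^\top.$$

Because $\sigma_{N+1}\le T^3/N$,

$$\langle G\otimes G,X_1\rangle=\operatorname{tr}(A_1GA_1G)=N^{-2}\sum_{i\le N}\sigma_i^2+\sum_{i>N}\sigma_i^2\le\frac{2T^6}N.$$

By the Cauchy–Schwarz inequality, $\|A_1\|_1\le(1+\|P\|_{\rm F})\operatorname{tr}A_0\le2T\sqrt N\le N$. Thus $A_1$ is admissible in (5), and

$$\Psi(X_1)\le6T^6/N=6T^{-10}.\tag{14}$$

We also have $A_0/N\preceq A_1\preceq A_0$ and $\operatorname{rank}(A_0-A_1)\le N$. So the nonzero eigenvalues of $\Theta(A_1)L^\dagger$ lie in $[1/N,1]$, and at most $N$ of them differ from $1$. The lower bound on $p$ now gives

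$$f_j(A_1)\le f_j(A_0)+\frac{N\ln N}d\le f_j(A_0)+\frac1T\qquad\text{for all }j\ne k.\tag{15}$$

**Step 4: Two comparisons.** Let $(\{\hat A_j\},\hat X)$ be the computed solution of (5). For any admissible $A$, the inequality of arithmetic and geometric means gives

$$\tfrac1d\ln|\Theta(A)|_+-\tfrac1d\ln|L|_+\le\ln\langle A,V_k\rangle\le\ln(TN).$$

Also $v_j^\top Av_j\ge0$ and $v_j^\top A_0v_j\le T^3$. With (15), this yields $f_j(A_1)-f_j(\hat A_j)\le cT^3$ for every $j\ne k$.

First compare the solution with the feasible point that has all $A_j=A_1$ and $X=X_1$. We obtain

$$\Psi(\hat X)\le\Psi(X_1)+cT^{-5}\le cT^{-5}.$$

The last constraint of (5) and (13) then imply

$$\operatorname{avg}|\zeta_j^\top\operatorname{vec}\hat A_j|\le\big(\operatorname{avg}\zeta_j^\top\hat X\zeta_j\big)^{1/2}\le c/T.\tag{16}$$

Next, replace $\hat A_j$ by $A_1$ for $j\in\mathcal J$ only, and replace $\hat X$ by $\hat X+X_1$. This point is feasible, the terms with $j\notin\mathcal J$ are unchanged, and $\Psi$ is subadditive. By (14),

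$$\operatorname{avg}\big[f_j(\hat A_j)-f_j(A_1)\big]\le\frac Km\big(T^8\Psi(X_1)+T^{-2}\big)\le\frac7T.\tag{17}$$

For $j\in\mathcal J$, up to a constant independent of $A$,

$$f_j(A)=\ell_{\rm S}(\Theta(A),L_j^*)+\zeta_j^\top\operatorname{vec}A.$$

By (11) and (12), $\operatorname{avg}\zeta_j^\top\operatorname{vec}A_0\le cTN^{-2}$. Combining this with (15), (16) and (17) gives

$$\operatorname{avg}\ell_{\rm S}(\Theta(\hat A_j),L_j^*)\le\operatorname{avg}\ell_{\rm S}(L,L_j^*)+c/T.$$

Apply Lemma 3 with $L'=L_j^*$, and average over $\mathcal J$. Since $m\ge|\mathcal I|/2$ and $\beta/T\le\varepsilon$,

$$\min_{\Theta\in\mathcal C}\ell_{\rm S}(\Theta,L)\le c(\beta\Delta+\varepsilon).\tag{18}$$

**Step 5: Selection.** Inequality (18) fails with probability at most $2\varepsilon+2/p\le4\varepsilon$. On that event, $\ell_{\rm H}+\ell_{\rm E}\le3$. The list is independent of $x_k$ and has at most $1+Kp^4$ members, so $\ln|\mathcal C|/d\le c\varepsilon$. Condition on a list satisfying (18). Lemma 4 and Lemma 2(ii) bound $\mathbb E[\ell_{\rm H}+\chi]$ by $c(\beta\Delta+\varepsilon)$. Lemma 2(iii) then gives (7). ∎

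## Appendix C: Proof of Theorem 3

(a) Let every graph other than $k$ be the same star with unit weights. Give the $d$ edges of this star in graph $k$ independent weights $w_i$, uniform on $\{1,1+\rho\}$. Then $\rho_k\le\rho$, $\beta=2$ is admissible, and $\Delta\le\rho^2$.

The data depend on $w_i$ only through one $\mathcal N(0,1/w_i)$ variable. Its two possible laws have total variation distance at most $1/2$. For every $\theta>0$, one of the two weights satisfies

$$\frac{|\theta-w_i|}{\theta+w_i}\ge\tanh\Big(\frac{\ln(1+\rho)}4\Big)\ge\frac\rho6.$$

The diagonal entry of leaf $i$ is $w_i$. By Le Cam's two-point bound, each leaf therefore contributes at least $\frac14(\rho/6)^2$ in expectation to the sum in (2).

(b) Let $L_0=I-\mathbf 1\mathbf 1^\top/p$, and let $\mathcal M$ be a uniformly random perfect matching. Give the indices in $\mathcal I\cup\{k\}$ the Laplacian $L_0+\sum_{e\in\mathcal M}b_eb_e^\top$, and give all other indices $L_0$. Each informative signal has Kullback–Leibler divergence $\frac p4\phi(1/3)\le p/8$ from $\mathcal N(0,L_0^\dagger)$. The mutual information between $\mathcal M$ and the data is thus at most $(|\mathcal I|+1)p/8$.

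If $\ell_{\rm E}\le1/6400$, at most $p/4$ nodes are not $\frac12$-good. For $p\ge8$, (3) shows that thresholding at $1/4$ determines the matching edges between good nodes. These edges cover all but at most $p/2$ nodes. A given estimate therefore has $\ell_{\rm E}\le1/6400$ for at most $2^pp^{p/4}$ matchings, out of at least $(p/3)^{p/2}$. Fano's inequality gives, for large $p$,

$$\Pr(\ell_{\rm E}\le1/6400)\le\frac{(|\mathcal I|+1)p/8+\ln2}{\frac p4\ln p-2p}\le\frac12.\qquad∎$$

## Appendix D: Proof of Lemmas

### A. Proof of Lemma 1

We use the following inequality from [18]. If $Z_1,\dots,Z_K$ are independent and centered, with $\mathbb E\exp(\sqrt{|Z_k|/M})\le2$, then

$$\Pr\Big(\Big|\sum_kZ_k\Big|\ge Mt\Big)\le2\exp\big(-c\min\{t^2/K,\sqrt t\}\big).$$

Since $C_k\preceq\beta\bar C$, it applies to the centered versions of $y_{ke}y_{kf}$ with $M=c\beta(\bar R_e\bar R_f)^{1/2}$. It also applies to the centered versions of $\xi_{ke}\xi_{kf}$ with $M=c\beta^2\bar R_e\bar R_f$. Take $t$ to be a large multiple of $\sqrt{K\ln p}$, and use $K\ge\ln^3p$. There is then an absolute $c_1\ge1$ such that, with probability at least $1-1/p$, all $e,f$ satisfy

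$$|\hat C_{ef}-\bar C_{ef}|\le c_1\beta\tau\sqrt{\bar R_e\bar R_f},\qquad\Big|\frac1K\sum_k\xi_{ke}\xi_{kf}-H_{ef}\Big|\le c_1\beta^2\tau\bar R_e\bar R_f.$$

Here $H=\frac2K\sum_kC_k\odot C_k$, by Wick's formula.

For large $c_0$, we have $c_1^2\beta^2\tau\le1/4$. The first bound then gives $\bar R_e/2\le\hat C_{ee}\le3\bar R_e/2$ and $(\hat C_{ef}-\bar C_{ef})^2\le\tau\bar R_e\bar R_f/4$. Consequently $\omega/6\le\hat\omega\le3\omega$.

By the Schur product theorem, $H\preceq2\beta\,\bar C\odot\bar C$. For $X\succeq0$, it follows that

$$\frac1K\sum_k\xi_k^\top X\xi_k\le(2+c_1)\beta^2\|X\|_\omega\le6(2+c_1)\beta^2\|X\|_{\hat\omega}\le4\lambda^2\|X\|_{\hat\omega}.\qquad∎$$

### B. Proof of Lemma 2

(i) Put $s_i=(\lambda_i-1)/(\lambda_i+1)$. Then $|s_i|<1$, and

$$s_i^2\le-\ln(1-s_i^2)=2\ln\frac{1+\lambda_i}2-\ln\lambda_i\le\phi(\lambda_i).$$

For the other two parts, we use the fact that $M\preceq32I+F$ with $F\succeq0$ implies $\operatorname{tr}[M-32I]_+\le\operatorname{tr}F$.

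(ii) Diagonalize simultaneously, so that $L=\sum_iu_iu_i^\top$ and $\Theta=\sum_i\lambda_iu_iu_i^\top$. Since $L\preceq2D_L$, we have $u_i^\top D_L^{-1}u_i\le2$. Let

$$F_+=\sum_{\lambda_i>2}\lambda_iu_iu_i^\top,\qquad F_-=\sum_{\lambda_i<1/2}u_iu_i^\top.$$

Then $\frac12(L-F_-)\preceq\Theta\preceq2L+F_+$. We have $\phi(\lambda)\ge\lambda/7$ for $\lambda>2$, and $\phi(\lambda)\ge1/7$ for $\lambda<1/2$. Hence $\operatorname{tr}(D_L^{-1}F_\pm)\le14d\,\ell_{\rm S}$.

Let $Z=\{i:\Theta_{ii}<L_{ii}/4\}$. Every $i\in Z$ has $(F_-)_{ii}>L_{ii}/2$, so $|Z|\le28d\,\ell_{\rm S}$. The positive semidefinite matrix $M=D_\Theta^{-1/2}\Theta D_\Theta^{-1/2}$ satisfies $M\preceq2(M_{ZZ}\oplus M_{Z^cZ^c})$, and $\operatorname{tr}M_{ZZ}=|Z|$.

On $Z^c$, we have $\Theta\preceq4D_L+F_+\preceq16D_\Theta+F_+$. Thus $M_{Z^cZ^c}\preceq16I+F'$, where $F'\succeq0$ and $\operatorname{tr}F'\le56d\,\ell_{\rm S}$. It follows that $\chi(\Theta)\le2(28+56)\ell_{\rm S}$.

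(iii) Let $S=\Theta+L$, and write $\Theta-L=S^{1/2}YS^{1/2}$, where $Y$ has eigenvalues $s_1,\dots,s_d,0$. Let $n_i$ be the $i$-th column of $S^{1/2}$, normalized to unit length. Then

$$d\,\ell_{\rm E}=\sum_i\max_j(n_i^\top Yn_j)^2\le\sum_i\|Yn_i\|^2=\operatorname{tr}(Y^2M),\qquad M=S^{1/2}D_S^{-1}S^{1/2}.$$

In particular, $\ell_{\rm E}\le p/d\le2$.

By the definition of $\chi$, there is $F\succeq0$ with $\Theta\preceq32D_\Theta+F$ and $\operatorname{tr}(D_\Theta^{-1}F)=d\chi(\Theta)$. Hence $S\preceq32D_S+F$ and $\operatorname{tr}(D_S^{-1}F)\le d\chi(\Theta)$. The matrix $M$ has the same spectrum as $D_S^{-1/2}SD_S^{-1/2}$, so $\operatorname{tr}[M-32I]_+\le d\chi(\Theta)$. Since $Y^2\preceq I$, we conclude that $\operatorname{tr}(Y^2M)\le32d\,\ell_{\rm H}+d\chi(\Theta)$. ∎

### C. Proof of Lemma 3

Let $t=1/(2\beta)$. Since $L^\dagger\preceq\beta L'^\dagger$, there is $L''\in\mathbb P$ with $L'^\dagger=tL^\dagger+(1-t)L''^\dagger$. The expression

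$$t\,\ell_{\rm S}(\Theta,L)+(1-t)\,\ell_{\rm S}(\Theta,L'')-\ell_{\rm S}(\Theta,L')$$

does not depend on $\Theta$. Evaluating it at $\Theta=L'$ and using $\ell_{\rm S}\ge0$ gives

$$\ell_{\rm S}(\Theta,L)\le2\beta\,\ell_{\rm S}(\Theta,L')+\ell_{\rm S}(L',L)+\frac{1-t}t\,\ell_{\rm S}(L',L'').$$

Let $\lambda_i\le\beta$ be the nonzero eigenvalues of $L'L^\dagger$. Those of $L'L''^\dagger$ are $\mu_i=(1-t\lambda_i)/(1-t)\ge1/2$. We have $\phi(\mu)\le(\mu-1)^2$ for $\mu\ge1/2$, and $\phi(\lambda)\ge(\lambda-1)^2/(2\beta)$ for $0<\lambda\le\beta$. Therefore

$$\frac{1-t}t\phi(\mu_i)\le\frac{(\lambda_i-1)^2}\beta\le2\phi(\lambda_i).$$

Summing over $i$ completes the proof. ∎

### D. Proof of Lemma 4

Write $L=L_k^*$, and define

$$g(\Theta)=\tfrac1d\big[x_k^\top(\Theta-L)x_k-\ln|\Theta|_++\ln|L|_+\big].$$

Step 3 minimizes $g+\chi$, and $\mathbb Eg(\Theta)=\ell_{\rm S}(\Theta,L)$. With $s_i$ as in the proof of Lemma 2, a Gaussian integral gives

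$$\mathbb E\exp\big(-d\,g(\Theta)/4\big)=\prod_i(1-s_i^2)^{1/4}\le\exp\big(-d\,\ell_{\rm H}(\Theta,L)/4\big).$$

By Jensen's inequality,

$$\mathbb E\max_{\Theta\in\mathcal C}\big[\ell_{\rm H}(\Theta,L)-g(\Theta)\big]\le\frac{4\ln|\mathcal C|}d.$$

Adding the bound $\mathbb E[g(\hat\Theta_k)+\chi(\hat\Theta_k)]\le\min_{\Theta\in\mathcal C}[\ell_{\rm S}(\Theta,L)+\chi(\Theta)]$ proves the lemma. ∎
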